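# The Minimax Error of Rank Aggregation from Adversarially Corrupted Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings built from pairwise comparisons invite manipulation, so it is important to know how much accuracy a manipulator can destroy. We determine this in the model of Agarwal, Agarwal, Khanna and Patil (2020). There are $n$ items with Bradley-Terry-Luce (BTL) weights of skew at most $b$. Each edge of an Erdős-Rényi graph of average degree $d$ is compared $L$ times, and an omniscient adversary then tampers with a $\gamma$ fraction of the edges at every vertex. Agarwal et al. obtained $\ell_1$ error $O(b^2\log b\sqrt{\log n/L})$ for $\gamma=O(\log d/\log n)$. For any $\gamma=1/4-\epsilon$, any $L\ge1$ and $d\gtrsim\epsilon^{-2}\log n$, we give an efficient algorithm with error

$$O\left(\sqrt{\frac{b}{dL}}+\gamma\sqrt{\frac{b\log(1/\epsilon)}{L}}+\frac{\gamma b}{L}\right).$$

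When $b\le n$ or $d\le n/2$, we prove that this rate, capped at 1, is optimal up to an absolute constant. For a trimmed error in the log-odds, we also find the exact asymptotic minimax constant.

## 1. Introduction

Scores computed from pairwise preferences decide which products, pages and models people see. Those who gain from a high score have reason to forge or suppress comparisons. A guarantee for a ranking method should therefore account for both sampling noise and deliberate tampering.

Agarwal et al. (2020) formalized this problem for the BTL model. On Erdős-Rényi graphs, they showed that identifiability is lost once a quarter of the edges at each vertex can be corrupted. Their main result (their Theorem 3) is an efficient algorithm with $\ell_1$ error $O(b^2\log b\sqrt{\log n/L})$ at corruption rates up to $\log d/(125\log n)$.

That bound does not decrease when the graph becomes denser or the adversary becomes weaker, and it is vacuous unless $L\gtrsim b^4\log^2b\,\log n$. We replace it with the optimal bound, as a joint function of the degree, the sample size, the skew, the corruption rate and the distance to the threshold $1/4$.

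### 1.1. Problem Formulation

The items $V=[n]$ have positive weights $\mathbf w^*$ that sum to 1. Their *skew* $\max_{u,v}w^*_u/w^*_v$ is at most a known number $b\ge2$. Nature draws $G^*=(V,E^*)\sim G_{n,p}$, and we write $d=np$. Independently on each edge, $u$ beats $v$ in
$$Y_{uv}\sim\mathrm{Bin}\big(L,\,w^*_u/(w^*_u+w^*_v)\big)$$
of $L$ comparisons, and $Y_{vu}=L-Y_{uv}$.

A possibly randomized adversary sees $\mathbf w^*$ and all the data. It may insert, delete and relabel edges, subject to

$$\#\{\text{tampered pairs containing }u\}\le\gamma\deg(u)\qquad\text{for all }u\in V,\tag{1}$$

where $\deg(u)$ is the degree in $G^*$. We receive the resulting graph $G=(V,E)$ with labels $y_{uv}=L-y_{vu}$. Discarding edges whose labels are not in $\{0,\dots,L\}$ preserves (1), so we assume there are none. This is the contamination model of Agarwal et al. (2020, Section 3.1).

We ask three questions:

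- *What is the smallest achievable error $\|\mathbf w-\mathbf w^*\|_1$?*
- *Can it be achieved efficiently, without knowing $\gamma$?*
- *How does the error grow as $\gamma$ approaches $1/4$?*

**Notation.** Throughout, $0\le\gamma<1/4$, $\epsilon=1/4-\gamma$, and

$$\delta:=\sqrt{\frac{b}{dL}}+\gamma\sqrt{\frac{b\log(1/\epsilon)}{L}}+\frac{\gamma b}{L}.$$

Let $B=\log b$, $M=\max\{1,\sqrt{b/L}\}$ and $\sigma(t)=1/(1+e^{-t})$. We write $Z_t$ for a $\mathrm{Bin}(L,\sigma(t))$ variable and $J(t)=L\sigma(t)\sigma(-t)$ for its variance. The neighborhood of $u$ in $G^*$ is $N(u)$, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 1.2. Overview of Results

Below the identifiability threshold, an adversary does damage by hiding inside the sampling noise.

**Example 1** (Corruption Hidden in Noise). *Give about $n/b$ items weight about $b$, and give the others weight 1. The heavy items hold a constant share of the total weight, but are compared mostly with light items. Multiplying a heavy weight by $1+\alpha$ changes the law of such a label by $O(\alpha\min\{\sqrt{L/b},L/b\})$ in total variation. By rewriting that fraction of the item's edges, the adversary can conceal the change.*

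This suggests the terms $\gamma\sqrt{b/L}$ and $\gamma b/L$. A second construction shows that the former grows near the threshold.

**Theorem 1** (Informal). *Every estimator has worst-case error $\Omega(\min\{1,\delta\})$.*

Our main result is a matching algorithm.

**Theorem 2** (Informal). *An efficient algorithm that does not know $\gamma$ has error $O(\delta)$.*

The algorithm seeks weights under which each item's simulated results are above its reported results as often as they are below. We rescale this criterion on lopsided pairs so that every edge contributes noise of variance at most 1. The result is a convex problem in which a tampered edge has bounded influence.

The main difficulty is the dependence on $b$. The error of the log-weights may be concentrated on the few heavy items that determine the $\ell_1$ loss. We give each vertex its own error scale and prove a weighted inequality between level sets of the error. This bounds a sum of squared errors in terms of the *average* skew of an edge. The average skew is small exactly when heavy items are rare, and the two effects cancel.

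Our last result identifies the cost of corruption exactly, for a second natural loss.

**Theorem 3** (Informal). *For fixed $b$ and $\gamma$, the minimax error in the log-odds among all but a small fraction of the items is $(1+o(1))\frac{1+b}{\sqrt{bL}}\Phi^{-1}(\frac12+2\gamma)$.*

### 1.3. Related Work

Without corruption and with bounded skew, the rate $1/\sqrt{dL}$ is known, as are entrywise versions with logarithmic factors (Shah et al., 2016; Negahban et al., 2017; Chen et al., 2019). Our contribution concerns $\gamma>0$. To our knowledge, Theorem 3 of Agarwal et al. (2020) is the best published guarantee in this contamination model.

Other work on ranking uses different adversaries. Those of Yang et al. (2024), Lee et al. (2026) and Yang & Ma (2026) influence which pairs are compared, but the outcomes remain truthful. Datar et al. (2022) corrupt a fraction of the voters instead of whole edges.

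In synchronization, Huang et al. (2017) analyze least absolute deviations and truncated least squares for real-valued differences. Lerman & Shi (2019) use cycle consistency. Maunu & Lerman (2020) reach a corruption rate of $1/4$ over $SO(2)$ with noiseless inliers, under connectivity and initialization conditions. These works do not give minimax rates for binomial comparisons.

Several of our ingredients are borrowed. Before rescaling, our score is, up to sign, the probability-scale residual of Li & Shepherd (2012). Bounded, unbiased estimating equations for binomial data are a standard device (Cantoni & Ronchetti, 2001). Level sets of the error were used to analyze maximum likelihood by Han et al. (2023) and Yang & Ma (2026), and our weighted inequality builds on that idea. Our solver raises coordinates in the manner of auction algorithms (Bertsekas, 1988).

The lower bounds combine Assouad's method (Tsybakov, 2009), the link between contamination and total variation (Chen et al., 2018), and the single-cut attack of Agarwal et al. Theorem 3 is a graph analogue of Huber's (1964) theorem that the median has minimax bias. Its estimator is the $\ell_1$ ranking studied by Osting et al. (2013).

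## 2. A Lower Bound on the Recovery Error

The following bound applies to randomized estimators that know all the parameters and have unlimited time.

**Theorem 1.** *There are absolute constants $k,c>0$ with the following property. Suppose that $d\ge k\epsilon^{-2}\log n$, and that $b\le n$ or $p\le1/2$. For every estimator $\mathbf w$, there are weights $\mathbf w^*$ of skew at most $b$ and an adversary obeying (1) such that, with probability at least $1/14$,*
$$\|\mathbf w-\mathbf w^*\|_1\ge c\min\{1,\delta\}.$$

The factor $\sqrt{\log(1/\epsilon)}$ comes from the next lemma, which we also use for Theorem 3.

**Lemma 1.** *Given weight vectors $\mathbf w^+$ and $\mathbf w^-$, let $\mathrm{TV}_{uv}$ be the total variation distance between the two laws of $Y_{uv}$. Let $\epsilon'>0$. Suppose that $\frac1n\sum_v\mathrm{TV}_{uv}\le2\gamma-\epsilon'$ for every $u$, and that $d\ge k\log n/\epsilon'^2$ for a large absolute constant $k$. Then there are adversaries for $\mathbf w^+$ and $\mathbf w^-$, obeying (1), whose reports can be coupled to agree with probability at least $1-1/n$.*

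All proofs are in the appendix.

## 3. Optimal Recovery on Erdős-Rényi Comparison Graphs

### 3.1. A Minimax Algorithm for Weight Recovery

**Theorem 2.** *There are absolute constants $k,C$ with the following property. Let $d\ge k\epsilon^{-2}\log n$, $L\ge1$ and $\lambda\ge1$, and let $\mathbf w^*$ have skew at most $b$. With probability at least $1-e^{-\lambda}-n^{-10}$, for every corruption obeying (1), Algorithm 1 returns $\mathbf w$ with*
$$\|\mathbf w-\mathbf w^*\|_1\le C\delta+C\lambda\min\{1,b/n\}^{1/3}\sqrt{\frac b{dL}}.$$

Take $\lambda=10\log n$. The error is then $O(\delta)$ with probability $1-2n^{-10}$ whenever $b\le n/\log^3n$. For every $b$ it is $O(\sqrt{b\log n/L})$, so the guarantee of Agarwal et al. is improved throughout its range. Taking $\lambda=5$ gives the minimax rate.

**Corollary 1.** *Under the assumptions of Theorem 1, the smallest error that can be guaranteed with probability $0.99$ is $\Theta(\min\{1,\delta\})$, with absolute implied constants.*

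For example, with bounded skew and one comparison per edge, the optimal error is $\Theta(d^{-1/2}+\gamma)$. For $\gamma\le1/5$, the sampling term of $\delta$ dominates exactly when $\gamma=O(1/(M\sqrt d))$.

#### 3.1.1. Algorithm

**Definition 1** (Score). *For $y\in\{0,\dots,L\}$ and $t\in\mathbb R$, let*
$$r(y,t)=\mathbb E\,\mathrm{sign}(Z_t-y),\qquad \pi(t)=\min\{1,\,2(1-\sigma(|t|)^L)\},\qquad \psi(y,t)=\frac{r(y,t)}{\sqrt{\pi(t)}}.$$

The rescaling is active only when the favorite is more likely than not to win all $L$ comparisons.

**Lemma 2.** *The score has the following properties.*

1. *$\psi(y,\cdot)$ is nondecreasing, and $\psi(L-y,-t)=-\psi(y,t)$.*
2. *$\pi(t)\ge\min\{1,Le^{-|t|}\}$. On $[-B,B]$, $\psi(y,\cdot)$ is bounded in absolute value by $M$ and is $M\sqrt L$-Lipschitz.*
3. *$\mathbb E\,\psi(Z_t,t)=0$ and $\mathbb E\,\psi(Z_t,t)^2\le1$.*

The next lemma measures how strongly the score reacts to an error in the log-odds. It holds for all $L$, including the range in which upsets are rare. Let $H(\phi)=\sqrt{-\log(1-\phi^2)}$. Note that $H(\phi)\ge\phi$, and that $H(\phi)\le2\phi$ for $\phi\le0.9$.

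**Lemma 3.** *Let $K=10^4$, $e^{|t|}\le s$ and $0<\phi<1$. If $x:=KH(\phi)\sqrt{s/L}\le1$, then*
$$\mathbb E\min\{\psi(Z_t,t+x)-\psi(Z_t,t),\ K\phi\}\ge\phi .$$

**Definition 2** (Balance). *Let $\zeta=1/(L\sqrt d)$ and $g_u(\theta)=\sum_{v:\,uv\in E}\psi(y_{uv},\theta_u-\theta_v)$. A vector $\theta\in[0,B]^n$ is balanced if $g_u(\theta)\le\zeta$ whenever $\theta_u>0$, and $g_u(\theta)\ge-\zeta$ whenever $\theta_u<B$.*

**Algorithm 1** (Score Balancing)

1. **Input:** the labeled graph $G$ and the parameters $d,L,b$. If $b>dL$ or $G$ has no edges, return uniform weights.
2. Let $D$ be the maximum degree of $G$. Set $\omega=B/\lceil BDM\sqrt L/\zeta\rceil$ and $\theta=0$.
3. While some $u$ has $\theta_u<B$ and $g_u(\theta)<-\zeta$, increase $\theta_u$ by $\omega$.
4. Return $w_u=e^{\theta_u}/\sum_ve^{\theta_v}$.

**Lemma 4.** *The loop in Algorithm 1 ends at a balanced vector. If $D\le2d$, it uses $O(nd^3L^{5/2}\log b)$ arithmetic operations.*

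The degree condition holds with high probability, so the time is nearly linear in $n$ when $d$ and $L$ are polylogarithmic. Theorem 2 holds for any balanced vector. For very large $L$, one can be found with $\mathrm{poly}(n,\log L,\log b)$ evaluations of a convex function and its gradient (Appendix A.5).

### 3.2. The Exact Cost of Corruption in the Log-Odds

Define the trimmed log-odds error

$$\mathrm{err}_\rho(\mathbf w,\mathbf w^*)=\min_{|U|\ge(1-\rho)n}\ \max_{u,v\in U}\left|\log\frac{w_u}{w_v}-\log\frac{w^*_u}{w^*_v}\right|.$$

Let $z_{uv}=\log\frac{y_{uv}+1/2}{y_{vu}+1/2}$. The *least absolute deviations estimator* minimizes $\sum_{uv\in E}|\theta_u-\theta_v-z_{uv}|$ over $\theta\in\mathbb R^n$, which is a linear program, and returns $\mathbf w\propto e^\theta$.

**Theorem 3.** *Fix $b\ge2$, $\gamma,\rho\in(0,1/4)$ and $\alpha\in(0,1)$. Let $n\to\infty$ with $d/\log n\to\infty$ and $L\to\infty$, and put*
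$$\Gamma=\frac{1+b}{\sqrt{bL}}\,\Phi^{-1}\!\left(\tfrac12+2\gamma\right).$$
*For all weights of skew at most $b$ and all adversaries obeying (1), the least absolute deviations estimator has $\mathrm{err}_\rho\le(1+\alpha)\Gamma$ with probability $1-o(1)$. Conversely, every estimator has $\mathrm{err}_\rho\ge(1-\alpha)\Gamma$ with probability at least $1/2-o(1)$, for some such weights and adversary.*

## 4. Conclusion and Discussion

Corruption adds two terms to the optimal error of BTL estimation. The term $\gamma b/L$ reflects tampering with rare upsets. The other term reflects shifts hidden in ordinary sampling noise, and it grows only as $\sqrt{\log(1/\epsilon)}$ near the threshold. One convex estimator attains both.

Our results leave out the critical window $\epsilon\lesssim\sqrt{\log n/d}$, and the lower bound leaves out the case in which both $b>n$ and $p>1/2$. The constants in Theorem 2 are large and have not been optimized. It remains open to find the exact constant for the $\ell_1$ loss, and to attain the same rate without a known bound on the skew.

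## A. Appendix

The standard inequalities we use are collected in Appendix A.8.

### A.1. Proof of Lemma 1

Use the same graph under both hypotheses. Independently on each edge, couple the two labels maximally. If they differ, a fair coin selects one hypothesis, whose adversary plans to overwrite its label with the other one. Each adversary can form its plan alone, by sampling the remaining variables conditionally on its own truthful data. If its plan violates (1), it does nothing.

For either adversary, the number of planned changes at a vertex is a sum of independent Bernoulli variables with mean at most $(\gamma-\epsilon'/2)d$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all these numbers are at most $(\gamma-\epsilon'/4)d$ and all degrees are at least $(1-\epsilon')d$. Since $\gamma\le1/4$, both plans then obey (1), and the reports agree. ∎

### A.2. Proof of Theorem 1

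We describe weights before normalization. Let $h=3b/4$ and $0\le\alpha\le1/3$. *Light* items have weight 1. *Heavy* items have weights in $[h(1-\alpha),h(1+\alpha)]\subseteq[b/2,b]$, so the skew is at most $b$.

The logarithm of a heavy weight varies by at most $3\alpha$. The Kullback-Leibler divergence between $Z_t$ and $Z_{t'}$ is at most $\frac12(t-t')^2\max J$. Their total variation distance is at most $L|\sigma(t)-\sigma(t')|\le|t-t'|\max J$. Both maxima are over the interval between $t$ and $t'$.

We have $J\le2L/b$ on heavy-light pairs, and $J\le L/4$ always. Put $\kappa=\min\{\sqrt{L/b},L/b\}$, so that $b\kappa\ge\sqrt L$. Using also Pinsker's inequality, any two choices of the heavy weights give label laws with

$$\begin{aligned}&\text{heavy-light:}&&\mathrm{KL}\le9L\alpha^2/b,&&\mathrm{TV}\le6\alpha\kappa,\\&\text{heavy-heavy:}&&\mathrm{KL}\le9L\alpha^2,&&\mathrm{TV}\le3\alpha b\kappa.\end{aligned}\tag{2}$$

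**A hypercube of instances.** Take $j=\lceil n/(4b)\rceil$ disjoint pairs of items. For $z\in\{\pm1\}^j$, give the items of pair $i$ the weights $h(1+z_i\alpha)$ and $h(1-z_i\alpha)$. All other items are light. The total weight does not depend on $z$ and is at most $8jh$. The normalized vectors therefore satisfy
$$\|\mathbf w^z-\mathbf w^{z'}\|_1\ge\alpha\,\mathrm{Ham}(z,z')/(2j),$$
where $\mathrm{Ham}$ is the Hamming distance.

If $b\le n$, there are at most $3n/b$ heavy items. If $b>n$, there are two, and in Steps 1 and 2 we condition on their being nonadjacent. This event has probability at least $1/2$. In both cases a heavy item has at most $3d/b$ heavy neighbors in expectation.

Suppose we choose an adversary for each $z$ so that the reports for neighboring $z,z'$ are within total variation $1/2$. Draw $z$ uniformly, and let $\mathbf w^{\hat z}$ be the hypothesis nearest to the estimate. Each coordinate of $\hat z$ is wrong with probability at least $1/4$. Hence $\mathrm{Ham}(\hat z,z)\ge j/8$ with probability at least $1/7$, and then the error is at least $\alpha/32$. Removing the conditioning leaves probability at least $1/14$.

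**Step 1: sampling.** Use no corruption, and take $\alpha=\frac1{12}\min\{1,\sqrt{b/(dL)}\}$. By (2), neighboring hypotheses have divergence at most
$$2\left(d\cdot\frac{9L\alpha^2}b+\frac{3d}b\cdot9L\alpha^2\right)\le\frac12.$$
Their total variation distance is thus at most $1/2$. This gives the lower bound $c\min\{1,\sqrt{b/(dL)}\}$.

**Step 2: hidden corruption.** We prove the lower bound $c\min\{1,\gamma/\kappa\}$, where $\gamma/\kappa=\gamma\max\{\sqrt{b/L},b/L\}$. Let $C_0$ be a large constant. If $\gamma d\le C_0$, the bound follows from Step 1. Otherwise take $\alpha=\frac1{240}\min\{1,\gamma/\kappa\}$.

Use one graph for all $z$, and draw reference labels $Y^0$ from the instance in which every heavy item has weight $h$. As $z$ varies, the label of an edge has at most four possible laws. Draw one variable for each law, coupled maximally with the reference label, independently across edges. Call an edge *marked* if any of its variables differs from the reference label. The marks do not depend on $z$.

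By (2), the number $D_u$ of marked edges at $u$ is a sum of independent Bernoulli variables with mean at most $60\alpha\kappa d\le\gamma d/4$. Call $u$ *overloaded* if $D_u>\gamma\deg(u)$. This requires $D_u>\gamma d/2$ or $\deg(u)<d/2$. It therefore has probability at most $2e^{-c\gamma d}$, even conditionally on a given edge at $u$ being present and marked.

The adversary for $z$ samples these auxiliary variables conditionally on its truthful data. It reports the reference label on every marked edge with no overloaded endpoint, and leaves the other edges alone. This obeys (1).

If $z$ and $z'$ differ only in coordinate $i$, their reports agree unless some marked edge touching pair $i$ has an overloaded endpoint. The expected number of such edges is at most $2\gamma d\,e^{-c\gamma d}$, which is at most $1/2$ for large $C_0$. The hypercube argument gives the claimed bound.

**Step 3: near the threshold.** It remains to prove the lower bound $c\min\{1,\gamma\sqrt{b\log(1/\epsilon)/L}\}$. For $\epsilon>10^{-4}$ it follows from Step 2, so assume $\epsilon\le10^{-4}$. Take
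$$\alpha=\min\left\{\tfrac13,\ \tfrac15\sqrt{b\log(1/\epsilon)/L}\right\}.$$
Let $S_1,S_2$ be disjoint sets of sizes $\lfloor(1/2-4\epsilon)n\rfloor$ and $\lfloor n/4\rfloor$. Under $\mathbf w^\pm$, items of $S_1$ have weight $h(1\pm\alpha)$ and items of $S_2$ have weight $h$. The remaining items, at least $n/4$ of them, are light.

Only pairs leaving $S_1$ have different laws under the two hypotheses. For $u\notin S_1$, this gives $\frac1n\sum_v\mathrm{TV}_{uv}\le1/2-4\epsilon$. For $u\in S_1$ and light $v$, (2) gives $\mathrm{KL}\le\frac12\log(1/\epsilon)$, so
$$1-\mathrm{TV}_{uv}\ge\tfrac12e^{-\mathrm{KL}}\ge\tfrac12\sqrt\epsilon\ge50\epsilon.$$
The assumption on $d\le n$ implies $1/n\le\epsilon$. Hence, for $u\in S_1$,
$$\frac1n\sum_v\mathrm{TV}_{uv}\le\frac12+5\epsilon-\frac{50\epsilon}4\le\frac12-4\epsilon.$$
Since $1/2-4\epsilon=2\gamma-2\epsilon$, Lemma 1 applies.

The ratio of the weight of $S_1$ to that of its complement is $(1\pm\alpha)R$ for some $R\in[1/2,3]$. Thus $\|\mathbf w^+-\mathbf w^-\|_1\ge2\alpha R/(1+R)^2\ge\alpha/3$. Under one of the two hypotheses, the error is at least $\alpha/6$ with probability at least $(1-1/n)/2$.

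The largest of the three lower bounds is at least $c\min\{1,\delta\}$. ∎

### A.3. Proof of Lemma 2

Antisymmetry holds because $L-Z_t$ has the law of $Z_{-t}$. We may therefore assume $t\ge0$, and we abbreviate $\sigma=\sigma(t)$. Since $\partial_t\Pr(Z_t=y)=(y-L\sigma)\Pr(Z_t=y)$,

$$\partial_tr(y,t)=\mathrm{Cov}\big(\mathrm{sign}(Z_t-y),Z_t\big)\in\big[0,\sqrt{J(t)}\big].\tag{3}$$

*Part 1.* Where $\pi=1$, monotonicity follows from (3). Where $\pi<1$, we have $\Pr(Z_t=L)=\sigma^L>1/2$. For $y<L$, the functions $r(y,t)$ and $\pi(t)^{-1/2}$ are then both nonnegative and nondecreasing. For $y=L$, the score is $-\sqrt{(1-\sigma^L)/2}$, which is increasing. Continuity joins the two regions.

*Part 2.* Bernoulli's inequality gives $\sigma^L\le1/(1+Le^{-t})$. So $2(1-\sigma^L)\ge2L/(e^t+L)\ge\min\{1,Le^{-t}\}$, and $|\psi|\le M$ on $[-B,B]$. Where $\pi<1$, we have $|\pi'|=2L\sigma^L(1-\sigma)\le\pi$. With (3), this gives $|\partial_t\psi|\le M(\sqrt L/2+1/2)\le M\sqrt L$.

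*Part 3.* The mean is zero because the difference of two independent copies of $Z_t$ is symmetric. The second moment bound is immediate if $\pi=1$. Otherwise, since $r(L,t)\le0$,
$$\mathbb E\,r(Z_t,t)^2\le\mathbb E|r(Z_t,t)|=2\,\mathbb E\,r(Z_t,t)_+\le2\Pr(Z_t<L)=\pi(t).\qquad∎$$

### A.4. Proof of Lemma 3

Let $\mathcal Y_a=\{y:\partial_a\psi(y,a)\ge\sqrt{J(a)}/6\}$. We first show that, apart from the at most two points where $\pi$ is not differentiable,

$$\Pr(Z_a\in\mathcal Y_a)\ge1/8.\tag{4}$$

By symmetry take $a\ge0$, and write $\sigma=\sigma(a)$ and $J=J(a)$. If $\pi(a)<1$, then $Z_a=L$ with probability more than $1/2$. Since $1-\sigma^L\le L(1-\sigma)$,
$$\partial_a\psi(L,a)=\frac{L\sigma^L(1-\sigma)}{2\sqrt{2(1-\sigma^L)}}\ge\frac{\sqrt{L(1-\sigma)}}{4\sqrt2}\ge\frac{\sqrt J}6.$$

If $\pi(a)=1$, then $1/2\le1-\sigma^L\le2J$, so $J\ge1/4$. Let $X$ be the difference of two independent copies of $Z_a$. Then $\mathbb EX^2=2J$ and $\mathbb EX^4\le2J+12J^2$. By (3) and Hölder's inequality,
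$$\mathbb E\big[(\partial_ar)(Z_a,a)\big]=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\frac J{\sqrt{1+6J}}\ge\sqrt{J/10}.$$
As $\partial_ar\le\sqrt J$, the probability in (4) is at least $1/\sqrt{10}-1/6>1/8$. This proves (4).

Now let $I=\psi(Z_t,t+x)-\psi(Z_t,t)$. Because $x\le1$, we have $J\ge L/(4es)\ge L/(11s)$ on $[t,t+x]$.

**Case 1: $\phi\le1/768$.** Since $\int_t^{t+x}\sqrt J\ge K\phi/\sqrt{11}$, there is $t'\in[t,t+x]$ with $\int_t^{t'}\sqrt J=96\phi\le1/8$. For $a\in[t,t']$, the derivative formula preceding (3) gives $\mathrm{TV}(Z_t,Z_a)\le\frac12\int_t^a\sqrt J\le1/16$. By (4), $\Pr(Z_t\in\mathcal Y_a)\ge1/16$ for almost all such $a$. The variable
$$I'=\frac16\int_t^{t'}\sqrt{J(a)}\,\mathbf 1[Z_t\in\mathcal Y_a]\,da$$
therefore has mean at least $\phi$. It also satisfies $I'\le\min\{I,16\phi\}$, which proves the claim.

**Case 2: $\phi>1/768$.** Here $x\le1$ forces $L\ge K^2\phi^2s\ge es$, so $\pi=1$ on $[t,t+x]$. Thus $I\le2\le K\phi$, and the truncation has no effect. For independent $Z_t$ and $Z_{t+x}$, we have $\mathbb EI\ge1-2\Pr(Z_{t+x}\le Z_t)$.

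Let $\Lambda(a)=L\log(1+e^a)$, so that $\Lambda''=J$. Then
$$\Pr(Z_{t+x}\le Z_t)\le\mathbb Ee^{x(Z_t-Z_{t+x})/2}=e^{2\Lambda(t+x/2)-\Lambda(t)-\Lambda(t+x)}\le e^{-Lx^2/(44s)}=(1-\phi^2)^{K^2/44}.$$
Since $(K^2/44-1)\phi^2\ge\log4$, the last quantity is at most $(1-\phi^2)/4\le(1-\phi)/2$. Hence $\mathbb EI\ge\phi$. ∎

### A.5. Proof of Lemma 4

By Lemma 2, raising $\theta_u$ increases $g_u$ by at most $DM\sqrt L\,\omega\le\zeta$, and it increases no other $g_v$. So $g_u\le0$ at all times after $u$ is first raised. Together with the stopping rule, this gives balance.

There are at most $nB/\omega$ raises. Each needs $O(D)$ score evaluations, costing $O(L)$ operations each. The bound follows from $D\le2d$ and $M\le\sqrt d$. ∎

For the alternative solver, observe that $g$ is the gradient of the convex function
$$F(\theta)=\sum_{uv\in E}\int_0^{\theta_u-\theta_v}\psi(y_{uv},t)\,dt.$$
On $[0,B]^n$, this gradient is Lipschitz with constant $\ell=2DM\sqrt L$. Minimize $F$ over the box to accuracy $\zeta^2/(8\ell)$ by the ellipsoid method, and take one projected gradient step of size $1/\ell$. The step has length at most $\zeta/(2\ell)$. At its endpoint, $-g$ is therefore within distance $\zeta$ of the normal cone of the box, which implies balance.

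### A.6. Proof of Theorem 2

The error never exceeds 2, so we may assume $\delta\le c_0$ for a small absolute constant $c_0$. Then $b\le dL$, and
$$M\le\sqrt d,\qquad\gamma M\sqrt{b/L}\le\delta,\qquad\gamma M\le1/4.$$
If $M>1$, we even have $\gamma M\le c_0$.

We condition on a graph with the following properties. The degree bound follows from Bernstein's inequality, and the spectral bound from Theorem 5.2 of Lei & Rinaldo (2015).

**Fact 1.** *With probability at least $1-n^{-11}$, every vertex has $|\deg(u)-d|\le\epsilon d/25\le d/100$, and the adjacency matrix $A$ of $G^*$ satisfies $\|A-p\mathbf 1\mathbf 1^\top\|\le C\sqrt d$.*

Choose $\theta^*\in[0,B]^n$ with $\mathbf w^*\propto e^{\theta^*}$. For $uv\in E^*$, define
$$s_{uv}=e^{|\theta_u^*-\theta_v^*|},\qquad\xi_{uv}=\psi(Y_{uv},\theta^*_u-\theta^*_v),\qquad I_{uv}(x)=\psi(Y_{uv},\theta^*_u-\theta^*_v+x)-\xi_{uv}.$$
Each $I_{uv}$ is nondecreasing, with $I_{uv}(0)=0$ and $I_{vu}(-x)=-I_{uv}(x)$. For each vertex, define
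$$b_u=\frac1{\deg(u)}\sum_{v\in N(u)}s_{uv}\in[1,b],\qquad\xi_u=\sum_{v\in N(u)}\xi_{uv}.$$

Let $K_1=22K$ and $\eta=1/(16K_1)$. Let $C_1$ be the constant in Lemma 5 below, which depends only on $K$ and Fact 1, and put $K_2=(4C_1+2)/\eta$. We choose $k$ large and $c_0$ small after these constants. Set
$$\phi_0=4\gamma M(1+\epsilon)+K_2/\sqrt d,\qquad x_0=KH(\phi_0)\sqrt{b/L}.$$
If $\gamma M\le1/16$, then $\phi_0\le1/2$ and $H(\phi_0)\le2\phi_0$. Otherwise $M=1$, $\gamma>1/16$ and $\phi_0\le1-\epsilon$, so $H(\phi_0)\le\sqrt{\log(1/\epsilon)}$. In both cases,

$$x_0\le C\delta\le1.\tag{5}$$

We use four supporting lemmas. The first concerns only the truthful data.

**Lemma 5.** *With probability at least $1-n^{-11}$, the following all hold.*

*(a) $\sum_u|\xi_u|\le C_1n\sqrt d$.*

*(b) $|\xi_u|/d\le0.01+2b_u/L$ for every $u$.*

*(c) For all disjoint $S,T\subseteq V$,*
$$\sum_{u\in S}\sum_{v\in N(u)\cap T}I_{uv}(x_0)\ge\phi_0p|S||T|-C_1n\sqrt d.$$

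*(d) For every $u$ and every $\phi\in[d^{-1/2},0.8]$ such that $x:=K_1\phi\sqrt{b_u/L}\le1$,*
$$\sum_{v\in N(u)}\min\{I_{uv}(x),K_1\phi\}\ge\phi d.$$

*Proof.* (a) The sum is the maximum of $\sum_{uv\in E^*}(z_u-z_v)\xi_{uv}$ over $z\in\{\pm1\}^n$. By Lemma 2, the terms are independent, centered and bounded by $2\sqrt d$, with total variance at most $3nd$. Bernstein's inequality gives failure probability at most $e^{-2n}$ for each $z$.

(b) Edges with $s_{uv}\le L$ have $|\xi_{uv}|\le1$. By Hoeffding's inequality, their sum at $u$ is at most $0.01d$ in absolute value, except with probability $2e^{-cd}$. Every other edge has $|\xi_{uv}|\le\sqrt{s_{uv}/L}\le s_{uv}/L$, so these edges contribute at most $2db_u/L$.

(c) The variables $\min\{I_{uv}(x_0),K\phi_0\}$ are independent and lie in $[0,K]$. By Lemma 3, each has mean at least $\phi_0$. By Fact 1, their number is at least $p|S||T|-Cn\sqrt d$ and at most $nd$. Hoeffding's inequality gives failure probability at most $e^{-2n}$ for each of the $3^n$ pairs $(S,T)$.

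(d) Fix $u$ and a multiple $\phi'\in(0,0.9]$ of $1/n$ such that $x':=KH(\phi')\sqrt{100b_u/L}\le1$. By Markov's inequality, at least $0.98d$ neighbors of $u$ have $s_{uv}\le100b_u$. Lemma 3 and Hoeffding's inequality give
$$\sum_{v\in N(u)}\min\{I_{uv}(x'),K\phi'\}\ge0.96\,\phi'd,$$
except with probability $e^{-cd}$. Take a union bound over the at most $n^2$ pairs $(u,\phi')$. Given $\phi$, choose a multiple $\phi'$ of $1/n$ in $[1.05\phi,1.1\phi]$. Then $x'\le x$, $K\phi'\le K_1\phi$ and $0.96\phi'\ge\phi$, which proves (d). ∎

From now on, assume the conclusions of Lemma 5. Fix any corruption obeying (1) and any balanced $\theta$. Let $\Delta=\theta-\theta^*$, and let $m$ be a median of its coordinates.

**Lemma 6.** *Every level set $S=\{u:\Delta_u>t\}$ satisfies*
$$\sum_{u\in S}\sum_{v\in N(u)\setminus S}I_{uv}(\Delta_u-\Delta_v)\le\sum_{u\in S}\big(2\gamma M\deg(u)+|\xi_u|\big)+n\zeta,$$
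*and every term on the left is nonnegative.*

*Proof.* If $t\ge0$, then $\theta_u>0$ on $S$. If $t<0$, then $\theta_v<B$ outside $S$. Since $\sum_{u\in V}g_u(\theta)=0$, balance gives $\sum_{u\in S}g_u(\theta)\le n\zeta$ in both cases.

On the truthful data, $g_u(\theta)$ would equal $\xi_u+\sum_{v\in N(u)}I_{uv}(\Delta_u-\Delta_v)$. Each tampered pair at $u$ changes this quantity by at most $2M$. Summing over $u\in S$ proves the inequality, because edges inside $S$ cancel. The remaining terms are nonnegative because $\Delta_u>\Delta_v$. ∎

**Lemma 7.** *At most $\eta n$ items have $\Delta_u>m+x_0$.*

*Proof.* Let $S$ be the set of these items and $T=\{v:\Delta_v\le m\}$, so $|T|\ge n/2$. Lemma 6 and Lemma 5(a),(c) give
$$\tfrac12\phi_0d|S|-C_1n\sqrt d\le2\gamma M(1+\epsilon)d|S|+C_1n\sqrt d+n\zeta.$$
Substituting $\phi_0$ yields $K_2|S|/2\le(2C_1+1)n$. ∎

To control the remaining items, define
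$$\mu_u=\frac{b_u}{\sum_vb_v},\qquad\nu=\frac1{\sqrt d}+\frac1d\Big(\sum_u\mu_u|\xi_u|^3\Big)^{1/3},\qquad\beta=(\gamma M+\nu)\sqrt{\frac bL}.$$
We will show that

$$\|\mathbf w-\mathbf w^*\|_1\le C(x_0+\beta).\tag{6}$$

For this we may assume $\beta\le c_0$. Then $\nu\le0.03$. This is immediate if $b/L\ge1/200$, and otherwise it follows from Lemma 5(b).

**Lemma 8.** *Let $a_u=\min\{1,(\Delta_u-m-x_0)_+\}$. Then $\sum_ua_u^2\le C\beta^2\sum_ub_u/b$.*

*Proof.* Give each vertex a mass and an error scale,
$$\phi_u=\tfrac43\big(2.02\gamma M+|\xi_u|/d+\nu\big),\qquad\tau_u=\min\{1,K_1\phi_u\sqrt{b_u/L}\},$$
and write $\phi(S)=\sum_{u\in S}\phi_u$. Always $\phi_u\ge d^{-1/2}$. If $\phi_u>0.8$, then $|\xi_u|/d>0.065$. Lemma 5(b) then gives $b_u/L>0.0275$, and so $\tau_u=1$. Consequently, Lemma 5(d) applies with $\phi=\phi_u$ and $x=\tau_u$ whenever $\tau_u<1$.

For $t\in(0,1)$, let
$$S_t=\{u:a_u>t\},\qquad T_t=\{u:a_u>t+\tau_u\}\subseteq S_t.$$
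The set $S_t$ is a level set of $\Delta$, and $|S_t|\le\eta n$ by Lemma 7. If $u\in T_t$, then $\tau_u<1$, and $\Delta_u-\Delta_v\ge\tau_u$ for all $v\notin S_t$. Lemma 6 and Lemma 5(d) therefore give

$$d\,\phi(T_t)-K_1\sum_{u\in T_t}\phi_u|N(u)\cap S_t|\le\tfrac34d\,\phi(S_t)+n\zeta.\tag{7}$$

By the spectral bound in Fact 1,
$$\sum_{u\in T_t}\phi_u|N(u)\cap S_t|\le p|S_t|\phi(T_t)+C\sqrt d\,\Big(|S_t|\sum_{u\in T_t}\phi_u^2\Big)^{1/2}\le(\eta d+Cd^{3/4})\,\phi(S_t).$$
The last step uses $\phi_u\le1$ on $T_t$ and $|S_t|\le\sqrt d\,\phi(S_t)$. For large $k$ we have $K_1(\eta+Cd^{-1/4})\le1/8$, so (7) becomes
$$\phi(T_t)\le\tfrac78\phi(S_t)+n\zeta/d.$$

Integrate this against $2t\,dt$ over $(0,1)$. With $\|f\|_\phi^2=\sum_u\phi_uf_u^2$, we obtain
$$\|(a-\tau)_+\|_\phi^2\le\tfrac78\|a\|_\phi^2+n\zeta/d.$$
Since $\|a\|_\phi\le\|(a-\tau)_+\|_\phi+\|\tau\|_\phi$, it follows that $\|a\|_\phi^2\le C(\|\tau\|_\phi^2+n\zeta/d)$. By the definition of $\nu$,
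$$\|\tau\|_\phi^2\le\frac{K_1^2}L\sum_ub_u\phi_u^3\le\frac{C(\gamma M+\nu)^3}L\sum_ub_u,\qquad\frac{n\zeta}d=\frac n{Ld^{3/2}}\le\frac{\nu^3}L\sum_ub_u.$$
Dividing by $\min_u\phi_u\ge\gamma M+\nu$ proves the lemma. ∎

**Both tails.** Replace $\theta^*$ and $\theta$ by $B\mathbf 1-\theta^*$ and $B\mathbf 1-\theta$, and reverse every outcome. This gives another BTL instance with a balanced vector. It negates $\Delta$ and preserves $b_u$ and $|\xi_u|$. We assume that Lemma 5 holds for this instance too. Applying Lemmas 7 and 8 to both instances, the numbers $\bar a_u=\min\{1,(|\Delta_u-m|-x_0)_+\}$ satisfy

$$Q:=\sum_u\bar a_u^2\le C\beta^2\sum_ub_u/b.\tag{8}$$

Moreover, the set $X=\{u:\bar a_u=1\}$ has $|X|\le\min\{Q,2\eta n\}$.

**From log-weights to weights.** Let $w_\circ=\min_{u\notin X}w^*_u$. Use $s_{uv}\le w^*_u/w^*_v+w^*_v/w^*_u$, and split the resulting sum according to whether $v\in X$:
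$$\sum_ub_u\le\frac2{0.99d}\sum_u\sum_{v\in N(u)}\frac{w^*_u}{w^*_v}\le3\left(\frac1{w_\circ}+b|X|\right).$$
By (8), $Q\le C\beta^2(1/(bw_\circ)+Q)$. Since $\beta\le c_0$, the last term can be absorbed, giving

$$bw_\circ Q\le C\beta^2.\tag{9}$$

Put $\tilde w_u=w_u^*e^{\Delta_u-m}$. This vector is proportional to $\mathbf w$, so its skew is at most $b$. Outside $X$ we have $|\Delta_u-m|\le x_0+\bar a_u\le2$. Comparing with the item that attains $w_\circ$, we see that every $u$ has $w^*_u\le bw_\circ$ and $\tilde w_u\le e^2bw_\circ$. By the Cauchy-Schwarz inequality and (9),
$$\begin{aligned}\|\tilde{\mathbf w}-\mathbf w^*\|_1&\le e^2\sum_{u\notin X}w_u^*(x_0+\bar a_u)+e^2bw_\circ|X|\\&\le e^2\big(x_0+\sqrt{bw_\circ Q}+bw_\circ Q\big)\le C(x_0+\beta).\end{aligned}$$
Normalizing $\tilde{\mathbf w}$ at most doubles this distance, which proves (6).

**The size of $\nu$.** Consider the norm $\|f\|=(\sum_u\mu_u|f_u|^3)^{1/3}$, and let $q=\min\{1,b/n\}^{1/3}$. Since $\mu_u\le q^3$, we have $\|f\|\le q\|f\|_2$. Lemma 2 gives $\mathbb E\xi_u^4\le3\deg(u)^2+M^2\deg(u)\le Cd^2$, so $\mathbb E\|\xi\|\le C\sqrt d$.

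The vector $\xi$ is the sum of the independent centered vectors $\xi_{uv}(\mathbf e_u-\mathbf e_v)$, each of norm at most $2q\sqrt d$. A functional $f$ of dual norm at most 1 has $\|f\|_2\le q$. Hence
$$\mathrm{Var}\langle f,\xi\rangle\le\sum_{uv\in E^*}(f_u-f_v)^2\le3dq^2.$$
By Theorem 4, $\nu\le C(1+\lambda q)/\sqrt d$ with probability at least $1-e^{-\lambda}$. Combining this with (5) and (6) proves the stated bound. The total failure probability is at most $e^{-\lambda}+3n^{-11}\le e^{-\lambda}+n^{-10}$. ∎

### A.7. Proof of Theorem 3

Let $\Psi=2\Phi-1$ and $\varsigma=(1+b)/\sqrt{bL}=J(B)^{-1/2}$, so that $\Gamma=\varsigma\Psi^{-1}(4\gamma)$.

**Upper bound.** Put $x=(1+\alpha)\Psi^{-1}(4\gamma)$. Let $\mathrm{sg}(t)$ be $1$ for $t>0$ and $-1$ otherwise. With $\theta^*=\log\mathbf w^*$, define the truthful residuals
$$R_{uv}=\log\frac{Y_{uv}+1/2}{Y_{vu}+1/2}-(\theta^*_u-\theta^*_v).$$
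By the Berry-Esseen theorem and the delta method, $\sqrt{J(\theta_u^*-\theta_v^*)}\,R_{uv}$ tends to a standard normal in Kolmogorov distance, uniformly over log-odds in $[-B,B]$. Since $J\ge\varsigma^{-2}$ on this interval, $\mathbb E\,\mathrm{sg}(t\varsigma-R_{uv})\ge\Psi(t)-o(1)$ uniformly in $t\ge0$.

We claim that with probability $1-o(1)$, for all $S\subseteq V$ and all $(t_v)\in[0,x]^n$,

$$\sum_{u\in S}\sum_{v\in N(u)\setminus S}\mathrm{sg}(t_v\varsigma-R_{uv})\ge p|S|\sum_{v\notin S}\Psi(t_v)-o(nd),\tag{10}$$

and that the same holds with $R_{vu}$ in place of $R_{uv}$.

To see this, round each $t_v$ down to a multiple of $1/d$. This cannot increase the left side, changes the right side by $O(n)$, and leaves $e^{O(n\log d)}$ choices. For each choice, the pairs of vertices contribute independent terms, bounded by 1 and with second moment at most $p$. Bernstein's inequality and a union bound give a uniform deviation of $O(n\sqrt{d\log d})=o(nd)$, proving the claim.

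Fix $\rho'\in(0,\rho/2]$ with $(1-2\rho')\Psi(x)>4\gamma$. Let $\theta$ be a minimizer and $\Delta=\theta-\theta^*$. Sort the items by $\Delta$, and let $S_+$ and $S_-$ be the top and bottom $\lfloor\rho'n\rfloor$ items.

Suppose $\mathrm{err}_\rho>x\varsigma$. Then $\min_{S_+}\Delta-\max_{S_-}\Delta>x\varsigma$. Let $x_v$ be $(\Delta_v-\max_{S_-}\Delta)/\varsigma$ clipped to $[0,x]$. We have
$$\begin{aligned}\Delta_u-\Delta_v&\ge(x-x_v)\varsigma&&(u\in S_+,\ v\notin S_+),\\\Delta_v-\Delta_u&\ge x_v\varsigma&&(u\in S_-,\ v\notin S_-).\end{aligned}$$

Lowering $\theta$ on $S_+$ cannot decrease the objective. So the sum of $\mathrm{sg}(\theta_u-\theta_v-z_{uv})$ over reported edges with $u\in S_+$ and $v\notin S_+$ is at most 0. On the truthful data, the same sum is at most $(2\gamma+o(1))d|S_+|$, by (1) and concentration of the degrees. Raising $\theta$ on $S_-$ gives the symmetric statement. By (10),
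$$\frac1n\sum_{v\notin S_+}\Psi(x-x_v)\le2\gamma+o(1),\qquad\frac1n\sum_{v\notin S_-}\Psi(x_v)\le2\gamma+o(1).$$
The function $\Psi$ is concave on $[0,\infty)$ and vanishes at 0, so $\Psi(x-x_v)+\Psi(x_v)\ge\Psi(x)$. Adding the two inequalities gives $(1-2\rho')\Psi(x)\le4\gamma+o(1)$, a contradiction for large $n$.

**Lower bound.** Now put $x=(1-\alpha)\Psi^{-1}(4\gamma)$, and fix a set $S$ of $\lfloor n/2\rfloor$ items. Items outside $S$ have log-weight 0. Items in $S$ have log-weight $B$ under $\mathbf w^+$ and $B-2x\varsigma$ under $\mathbf w^-$.

The two laws of a crossing label have a monotone likelihood ratio. Their total variation distance is therefore the largest gap between their distribution functions. Their means differ by $2x+o(1)$ standard deviations, so this gap tends to $\Psi(x)<4\gamma$. Thus $\frac1n\sum_v\mathrm{TV}_{uv}\to\Psi(x)/2<2\gamma$, and Lemma 1 applies with a constant $\epsilon'$.

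Since $\rho<1/4$, for large $n$ any two sets of at least $(1-\rho)n$ items share an item in $S$ and an item outside $S$. Every $\mathbf w$ therefore has
$$\mathrm{err}_\rho(\mathbf w,\mathbf w^+)+\mathrm{err}_\rho(\mathbf w,\mathbf w^-)\ge2x\varsigma=2(1-\alpha)\Gamma.$$
The two reports agree with probability $1-o(1)$, so the claimed error occurs with probability at least $1/2-o(1)$ under one of the hypotheses. ∎

### A.8. Concentration and Information Inequalities

Let $X$ be a sum of independent real random variables.

- **Hoeffding.** If there are $N$ terms, each in an interval of length $U$, then $\Pr(X-\mathbb EX\ge t)\le e^{-2t^2/(NU^2)}$.
- **Bernstein.** If each term is within $U$ of its mean, then $\Pr(X-\mathbb EX\ge t)\le e^{-t^2/(2\mathrm{Var}X+2Ut/3)}$.

Any two distributions satisfy Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Bretagnolle-Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Section 2.4).

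**Theorem 4** (Talagrand's Inequality; Massart, 2000). *Let $X$ be a sum of independent centered random vectors in a finite-dimensional normed space, each of norm at most $U$. Let $\Sigma^2$ be the supremum of $\mathrm{Var}\langle f,X\rangle$ over functionals $f$ of dual norm at most 1. For an absolute constant $C$ and all $\lambda>0$,*
$$\Pr\big(\|X\|>2\,\mathbb E\|X\|+C\Sigma\sqrt\lambda+CU\lambda\big)\le e^{-\lambda}.$$
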